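\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Sa}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Kor}{Corollary}[section]

\begin{document}

\title{Shared exposure determines which effects on mortality can be tested nonparametrically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hazard is Markovian if it depends on the history through age alone, and semi-Markovian if it depends on age and duration. Both are cases of the hypothesis that the hazard is a function of a given marker process. We determine what a test of this hypothesis can achieve if it holds its level for every sample size and every covariate distribution. Person-time splits into shared exposure, which overlaps with that of other individuals on the marker scale, and private exposure. Consider a terminal event and a marker that does not revisit its private values, for instance any marker containing age. Without smoothness assumptions, an alternative is detectable if and only if it violates the hypothesis on shared exposure. A single test is consistent against all such alternatives. It rests on an exactly unbiased, bandwidth-free extension of the log-rank statistic to arbitrary markers. The same statistic attains the local power envelope, which is given by the Fisher information of the shared exposure. For hazards of H\"older smoothness $s$, the envelope counts exposure of local codimension below $4s$ in full, and exposure of local codimension above $4s$ not at all. In particular, adjusting for one time scale needs no smoothness, and adjusting for $k\ge2$ time scales has the sharp threshold $s=(k-1)/4$.
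\end{abstract}

\section{Introduction}

In a multi-state model for a chronic disease, the hazard of death may depend on age, on the time since onset, or on more of the history. \citet{Radloff} ask whether the duration of dementia matters once age is accounted for. They embed the question in the marker-dependent hazard model of \citet{NL} and compare two kernel estimators. Their test assumes a twice differentiable hazard, and its p-value in their application varies with the tuning constants. They propose extensions to several covariates and to all transitions simultaneously. This raises the question whether smoothness is needed by the method or by the problem, and how the answer changes with what is adjusted for.

Two extreme cases are understood. If only age is adjusted for, comparisons within risk sets remove the baseline hazard \citep{Cox}; \citet{TP} test the Markov property in this way. If a continuous, time-constant covariate is adjusted for, no test of conditional independence has power above its level \citep{SP}. See \citet{RR} for an earlier result in this direction, and \citet{Kim} and \citet{CHB} for refinements. Markers that move lie between these cases. For them, available methods smooth the hazard \citep{NLB,Berg} or assume convergence rates for its estimator \citep{CPH}.

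We give a criterion that covers both extremes and the markers between them. Each individual leaves an exposure measure on the marker space. We call the part that is absolutely continuous with respect to the population's exposure \emph{shared}, and the singular part \emph{private}. Under a no-return condition, which holds whenever age is part of the marker, Theorem \ref{main} shows that a departure from the hypothesis can be detected exactly if it occurs on shared exposure. Theorem \ref{env} gives the exact local power envelope. Both limits are attained with a statistic that is computed from the exposure measures alone. It has mean zero under the hypothesis for every sample size, even if the marker is non-monotone or nowhere differentiable.

Theorem \ref{hold} shows how much private exposure is recovered by assuming H\"older smoothness $s$. Exposure becomes fully usable when $s$ passes one quarter of its local codimension. For $d$ time-constant covariates, the threshold is $d/4$. In comparison, root-$n$ inference in regression needs smoothness $d/2$ if validity is conditional on the covariates \citep{AK}. Root-$n$ precision in the worst case needs the smoothness of two nuisance functions to add up to $d/2$ \citep{Robins}. Our level is unconditional and holds for all covariate distributions, while power is evaluated at a given one.

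Several tools are borrowed. Hiding the data in a much larger auxiliary sample is a standard device for impossibility results \citep[see e.g.][]{Barber}. The role of $n^2$ cells, and of pairwise coincidences in checking a hypothesised regression function, appears for discrete covariates in \citet{LB}. That a bounded mean can be tested efficiently with finite-sample validity is due to \citet{RW}. To our knowledge, the exposure criterion, the statistic and the two envelopes are new.

\section{Marker Model and Hypothesis}

\subsection{Histories and hazard}

Let $X$ be a c\`adl\`ag process on the age interval $[0,1]$ with values in a Euclidean space. It records disease states, covariates, entry and censoring. We call its law $\Pi$ the \emph{design}. A functional of $(t,X)$ is called predictable if it is so for the uncompleted coordinate filtration. The predictable $\sigma$-field is countably generated.

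Two predictable functionals are given: the \emph{marker} $Z(t)\in\IR^k$, and the indicator $Y^\circ(t)$ of being observed in the state of interest, provided one is alive. For a bounded predictable $\alpha\ge0$, the age at death $T$ satisfies
\[
P_{\Pi,\alpha}(T>t\mid X)=\exp\Big\{-\int_0^t\alpha(u)Y^\circ(u)\,du\Big\},\qquad t\le 1,
\]
with $T=\infty$ if no death occurs. Put $N(t):=\I_{\{T\le t\}}$ and $Y(t):=Y^\circ(t)\I_{\{T\ge t\}}$. Then $M(t):=N(t)-\int_0^t\alpha Y du$ is a martingale. We observe $n$ independent records, each consisting of $T$ and of $X$ before $T$. Time integrals without limits extend over $[0,1]$.

The covariates need not be external. Any law of the record with bounded intensity $\alpha Y$ has the above form: reweight it by the terminal value of the martingale $\I_{\{T>t\}}\exp\int_0^t\alpha Y^\circ du$, and let $\Pi$ be the resulting law of $X$.

\subsection{Shared and private exposure}

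The exposure of an individual up to age $t$, its total exposure and the population's exposure are the measures
\[
\mu^t(F):=\int_0^t\I_F(Z(u))Y(u)\,du,\qquad \mu:=\mu^1,\qquad m:=\IE\mu
\]
on $\IR^k$. Let $C_r(z)$, $r\ge0$, be the half-open dyadic cube of side $2^{-r}$ that contains $z$. With ratios read as $\infty$ when the denominator vanishes, define
\[
\varrho_r(t):=\frac{\mu^t(C_r(Z(t)))}{m(C_r(Z(t)))},\qquad \Sigma:=\Big\{\sup_r\varrho_r<\infty\Big\}.
\]
A time at risk is \emph{shared} if it belongs to $\Sigma$, and \emph{private} otherwise. The lower and upper \emph{local codimensions} are
\[
\underline c(t):=\liminf_{r\to\infty} r^{-1}\log_2^+\varrho_r(t),\qquad \bar c(t):=\limsup_{r\to\infty} r^{-1}\log_2^+\varrho_r(t).
\]
Replacing $Y$ by $Y^\circ$ leaves $\mu^t$ unchanged for $t\le T$, and changes $m$ by a factor of at most $e^{\sup\alpha}$. Hence $\Sigma$, $\underline c$ and $\bar c$ can be regarded as predictable functionals of $X$ that depend on the design but not on $\alpha$. The following lemma holds for both $Y$ and $Y^\circ$. All lemmas of the main text are proved in Appendix \ref{appA}.

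\begin{Lem}\label{dec}
Let $A$ be the random set of all $z$ with $\sup_r\mu(C_r(z))/m(C_r(z))=\infty$.
\begin{itemize}
\item[(a)] We have $m(A)=0$, and $\mu|_{A^c}$ has a finite, jointly measurable $m$-density $L$.
\item[(b)] Almost every time at risk is shared if $Z(t)\notin A$, and private if $Z(t)\in A$.
\item[(c)] For independent individuals $i\neq j$, $\mu_i(A_j)=0$ almost surely.
\item[(d)] Almost all exposure is shared if and only if the marker has local times, that is, $\mu$ almost surely has a density with respect to some fixed $\sigma$-finite measure.
\end{itemize}
\end{Lem}

Let $d\IQ:=Y\,dt\,dP_{\Pi,\alpha}$ be the person-time measure. On predictable sets it is equivalent to $Y^\circ dt\,d\Pi$. Let $W$ be predictable with values in $[0,1]$, for example a function of the disease duration. For a predictable set $\Gamma$, let $w_\Gamma(Z)\in[0,1]$ be the conditional expectation of $W$ given $Z$ under $\IQ|_\Gamma$, and put
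\[
H^\Gamma:=\I_\Gamma\{W-w_\Gamma(Z)\},\qquad \xi^\Gamma:=\int H^\Gamma dM,\qquad I(\Gamma):=\int (H^\Gamma)^2\alpha\,d\IQ .
\]
If $\alpha$ is a function of $Z$, then $I(\Gamma)=\min_f\int_\Gamma\{W-f(Z)\}^2\alpha\,d\IQ$. This is the usual efficient information for the effect of $W$, computed from the person-time in $\Gamma$. It is monotone in $\Gamma$, and $|I(\Gamma)-I(\Gamma')|\le\IQ(\Gamma\triangle\Gamma')\sup\alpha$.

\subsection{Assumptions and hypotheses}

For $s>0$ and $p:=\lceil s\rceil-1$, let $\|f\|_s$ be the largest of the supremum norms of the derivatives of $f$ of orders $0,\dots,p$ and the $(s-p)$-H\"older constants of those of order $p$. The hypotheses are
\begin{align*}
H_0&:\ \alpha=\beta(Z)\ \text{ for some bounded Borel function }\beta\ge0,\\
H_0(s,B)&:\ \alpha=\beta(Z)\ \text{ for some }\beta\ge0\text{ with }\|\beta\|_s\le B .
\end{align*}
The design is arbitrary in both. Fix $\gamma\in(0,1/2)$ and put $z_\gamma:=\Phi^{-1}(1-\gamma)$. A possibly randomised test has \emph{level} $\gamma$ if, at the given sample size, it rejects with probability at most $\gamma$ under every law in the hypothesis.

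One assumption is needed, and only for the upper bounds on power.
\begin{itemize}
\item[(R)] For $\Pi$-almost every history, $t\mapsto Z(t)$ is one-to-one on the private times, after removal of a Lebesgue null set.
\end{itemize}
It holds if age is a coordinate of $Z$, and it is void if all exposure is shared. An injective Borel map has a Borel inverse \citep[Corollary 15.2]{Kechris}. Under (R), therefore, every Borel function of $t$ agrees at almost all private times of a given history with a Borel function of $Z(t)$.

\section{Tests for Dependence beyond the Marker}

\subsection{A log-rank statistic for arbitrary markers}\label{stat}

Define $\nu^t$ and $\nu$ like $\mu^t$ and $\mu$, with $WY$ in place of $Y$. Let $K\le L$ be the $m$-density of $\nu|_{A^c}$. A subscript $-i$ denotes the sum over all individuals except $i$. Put
\[
w_i^t:=\frac{d(\nu_{-i}+\nu_i^t)}{d(\mu_{-i}+\mu_i^t)},\qquad g_i(t):=\int_{\IR^k} w_i^t\,d\mu_{-i}.
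\]
Thus $w_i^t(z)$ is the average of $W$ at marker value $z$, taken over the whole lives of the others and the past of $i$. The statistic adds up the left derivatives of the $g_i$ at the deaths:
\begin{equation}\label{S}
H_i(t):=\limsup_{q\to\infty,\ q\in\mathbb N}q\{g_i(t)-g_i(t-1/q)\},\qquad S_n(W):=\sum_{i=1}^n\int H_i\,dN_i .
\end{equation}
Neither $m$ nor $\Sigma$ has to be known. Formula \eqref{incr} in the appendix makes the weights explicit. If age is a coordinate of $Z$, then $H_i$ is $W_i$ minus the mean of $W$ among those at risk with the same marker value, and $S_n$ is the stratified log-rank statistic. If $\mu^t$ and $\nu^t$ have densities $L^t$ and $K^t$ that are continuous in $t$, then
\[
H_i(t)=\frac{L_{-i}}{L_{-i}+L_i^t}\Big\{W_i(t)-\frac{K_{-i}+K_i^t}{L_{-i}+L_i^t}\Big\},\qquad\text{evaluated at }Z_i(t).
\]
Let $H_i^{(j)}$ be the weight computed without individual $j\ne i$.

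\begin{Lem}\label{bal}
The process $H_i$ is bounded by one, and is predictable for the filtration of individual $i$ enlarged by all other records. For every bounded Borel function $f$,
\begin{equation}\label{balance}
\sum_{i=1}^n\int H_i\,f(Z_i)Y_i\,dt=0 .
\end{equation}
Almost surely, the following holds for almost all $t$ with $Y_i(t)=1$, with densities evaluated at $Z_i(t)$. If $t$ is private or $L_{-i}=0$, then $H_i=H_i^{(j)}=0$. Otherwise
\begin{equation}\label{bounds}
\Big|H_i-W_i+\frac{K_{-i}}{L_{-i}}\Big|\le\frac{2L_i}{L_{-i}},\qquad |H_i-H_i^{(j)}|\le\frac{2L_j}{L_{-i}} .
\end{equation}
\end{Lem}

Each $H_i$ uses the future of the other individuals, so there is in general no common filtration in which the summands of $S_n$ are martingales. \citet{Gill} met the same obstacle on the duration scale. We use a leave-one-out argument of Efron--Stein type instead.

\begin{Sa}\label{clt}
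Under every law $P_{\Pi,\alpha}$, in probability,
\[
\frac{S_n(W)}n\to\theta(W):=\int H^\Sigma\alpha\,d\IQ,\qquad \hat I_n:=\frac1n\sum_{i=1}^n\int H_i^2\,dN_i\to I(\Sigma).
\]
Under every law in $H_0$,
\[
\IE S_n(W)=0,\qquad \IE S_n(W)^2\le5n\,\IE N(1),\qquad \IE\Big\{S_n(W)-\sum_{i=1}^n\xi_i^\Sigma\Big\}^2=o(n).
\]
\end{Sa}

\begin{proof}
By Lemma \ref{dec}, the images of $\IQ|_\Sigma$ and $W\IQ|_\Sigma$ under $Z$ have $m$-densities $\IE L(z)$ and $\IE K(z)$. Hence, at $z=Z(t)$ and $\IQ$-a.e.\ on $\Sigma$, we have $0<\IE L(z)<\infty$ and $w_\Sigma(z)=\IE K(z)/\IE L(z)$. For each such $z$, the strong law of large numbers gives
\[
K_{-1}/L_{-1}\to w_\Sigma,\qquad L_1/L_{-1}\to0,\qquad \max_{2\le j\le n}L_j/L_{-1}\to0 .
\]
Individuals $2,3,\dots$ are independent of individual 1. Lemma \ref{bal}, Fubini's theorem and dominated convergence therefore yield
\begin{equation}\label{conv}
\IE\int(H_1-H_1^\Sigma)^2dN_1\to0,\qquad e_n:=\sum_{j=2}^n\IE\int(H_1-H_1^{(j)})^2dN_1\to0 .
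\end{equation}
Here we used $\sum_{j\ge2}(L_j/L_{-1})^2\le\max_{j\ge2}L_j/L_{-1}\le1$, which also gives $e_n\le4\IE N(1)$. The first two assertions follow from \eqref{conv} and the law of large numbers.

Under $H_0$, identity \eqref{balance} with $f=\beta$ gives $S_n=\sum_i\int H_i\,dM_i$. The $i$th term has mean zero given the other records, so $\IE S_n=0$.

Let $G$ be either $0$ or $H^\Sigma$. Put $\Delta_i:=\int(H_i-G_i)dM_i$ and $\Delta_i^{(j)}:=\int(H_i^{(j)}-G_i)dM_i$. Both have mean zero given the records other than $i$, and $\Delta_i^{(j)}$ does not involve record $j$. Hence, for $i\ne j$,
\[
\IE\Delta_i\Delta_j=\IE(\Delta_i-\Delta_i^{(j)})(\Delta_j-\Delta_j^{(i)})\le\IE(\Delta_i-\Delta_i^{(j)})^2,
\]
by the Cauchy--Schwarz inequality and symmetry. The martingale isometry now gives
\[
\IE\Big(\sum_i\Delta_i\Big)^2\le n\,\IE\int(H_1-G_1)^2dN_1+n\,e_n .
\]
The two choices of $G$ give the remaining assertions.
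\end{proof}

\subsection{Detectable alternatives}

Call a law \emph{visible} if there is no Borel function $\beta$ with $\alpha=\beta(Z)$ $\IQ$-a.e.\ on $\Sigma$. Let $W_1,W_2,\dots$ be the indicators of a countable algebra that generates the predictable $\sigma$-field.

\begin{Sa}\label{main}
(a) The test that rejects if $\sum_{q\le n}2^{-q}S_n(W_q)^2>5n/\gamma$ has level $\gamma$ for $H_0$ at every $n$. Its power tends to one against every visible law.

(b) Let $P_{\Pi,\alpha}$ satisfy (R) and not be visible. Then, for every $n$, every test of level $\gamma$ for $H_0$ has power at most $\gamma$ against $P_{\Pi,\alpha}$. This remains true if the level is required only at those $P_{\Pi',\beta(Z)}$ for which $\beta$ is infinitely differentiable, $\beta\le\sup\alpha$, and $d\Pi'/d\Pi$ exists and is bounded away from zero and infinity.
\end{Sa}

For the proof, fix a countable family $\mathcal V$ of smooth, compactly supported functions $\IR^k\to[0,1]$ that is uniformly dense among the continuous such functions. Every Borel function with values in $[0,1]$ can then be approximated from $\mathcal V$ in $L_1$ of any finite measure.

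\begin{proof}
(a) The level follows from Theorem \ref{clt} and Markov's inequality. Let $\bar\alpha(Z)$ be the conditional expectation of $\alpha$ given $Z$ under $\IQ|_\Sigma$. Then $\theta(W)=\int_\Sigma W\{\alpha-\bar\alpha(Z)\}d\IQ$. If this vanishes for all $W_q$, then $\alpha=\bar\alpha(Z)$ a.e.\ on $\Sigma$. So a visible law has $\theta(W_q)\ne0$ for some $q$, and $S_n(W_q)^2/n\to\infty$ in probability.

(b) We compute exposure with $Y^\circ$. Put $a_0:=\sup\alpha$, and let $\alpha=\beta_*(Z)$ a.e.\ on $\Sigma$ with $0\le\beta_*\le a_0$. For a history $x$, put
\[
\Delta_\beta(x):=\int|\alpha(t,x)-\beta(Z(t,x))|\,Y^\circ(t,x)\,dt .
\]
Generating both death times from one Poisson process shows that $\Delta_\beta(x)$ bounds the total variation distance between the laws of $T$ given $X=x$ under $\alpha$ and under $\beta(Z)$.

Fix $\epsilon\in(0,1)$ and draw $x_1,\dots,x_{\bar n}$ independently from $\Pi$. By (R), there are Borel functions $b_j$ with values in $[0,a_0]$ such that $\alpha=b_j(Z)$ at almost all private times of $x_j$. Let $b:=b_j$ on $A_j\setminus\bigcup_{i\ne j}A_i$ for each $j$, and $b:=\beta_*$ elsewhere. By Lemma \ref{dec}(b) and (c), almost surely $\Delta_b(x_j)=0$ for all $j$. So there is a first member $\hat\beta$ of $a_0\mathcal V$ with $\max_j\Delta_{\hat\beta}(x_j)<\epsilon$.

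Take a refining sequence of finite partitions that generates the Borel $\sigma$-field of the path space. Let $G_r(x)$ be the cell of $x$ in the $r$th partition, and put
\[
\Pi_r':=\epsilon\,\Pi+\frac{1-\epsilon}{\bar n}\sum_{j=1}^{\bar n}\Pi(\,\cdot\mid G_r(x_j)).
\]
The law with design $\Pi'_r$ and hazard $\hat\beta(Z)$ is of the stated kind. By martingale convergence, $\int\Delta_\beta\,d\Pi(\cdot\mid G_r(x_j))\to\Delta_\beta(x_j)$ almost surely, simultaneously for all $\beta\in a_0\mathcal V$. Hence
\[
\limsup_{r\to\infty}\IE\int\Delta_{\hat\beta}\,d\Pi_r'\le\epsilon(a_0+1).
\]
A sample of size $n$ from $\Pi_r'$ is obtained by choosing a mixture component for each individual. Given that no index $j$ is chosen twice, and after averaging over the $x_j$, it is a sample from $\Pi$. Some index is repeated with probability at most $n^2/\bar n$. For a test $\psi$ this gives
\begin{equation}\label{resample}
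\IE_{\Pi,\alpha}\psi\le\frac{n^2}{\bar n}+\IE\big[\IE_{\Pi_r',\alpha}\psi\big]\le\frac{n^2}{\bar n}+\gamma+n\,\IE\int\Delta_{\hat\beta}\,d\Pi'_r .
\end{equation}
Let $r\to\infty$, then $\bar n\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Local power without smoothness}

Fix $P_0:=P_{\Pi,\beta_0(Z)}$ in $H_0$, a direction $W$ and $a>0$. From now on $\IQ$, $M$ and $I$ refer to $P_0$. Let $P_n^W$ be the law of $n$ records with design $\Pi$ and hazard $\beta_0(Z)\exp(aW/\sqrt n)$, and put
\[
\pi(\Gamma):=\Phi\big(a\sqrt{I(\Gamma)}-z_\gamma\big).
\]

\begin{Lem}\label{lan}
Let $\Gamma$ be predictable and $V:=W-H^\Gamma$. The laws $P_n^W$ are contiguous to $P_0^n$, and under them $n^{-1/2}\sum_i\xi_i^\Gamma\Rightarrow\mathcal N(aI(\Gamma),I(\Gamma))$. If the rejection probabilities of a sequence of tests have upper limit at most $\gamma$ under $P_n^V$, they have upper limit at most $\pi(\Gamma)$ under $P_n^W$.
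\end{Lem}

By Theorem \ref{clt}, $S_n/(n\hat I_n)^{1/2}$ is asymptotically standard normal under each null law with $I(\Sigma)>0$. A finite-sample guarantee is obtained by blocking. Form $n_2:=\lfloor n/n_1\rfloor$ disjoint blocks of size $n_1:=\lfloor n^{1/4}\rfloor$. Let $\tilde S_1,\dots,\tilde S_{n_2}$ be their statistics \eqref{S}, divided by $\sqrt{n_1}$. Put
\[
\hat\sigma^2:=\frac1{n_2}\sum_j\tilde S_j^2,\qquad\delta_n:=n^{-1/8},\qquad
\epsilon_n:=\Big(\frac{n_1}{\gamma z_\gamma^2\delta_nn_2}\Big)^{1/2}+\frac{5n_1}{\delta_n^2n_2}\to0 .
\]
The test $\psi_n^W$ rejects if $\epsilon_n<\gamma$ and $n_2^{-1/2}\sum_j\tilde S_j>z_{\gamma-\epsilon_n}(\hat\sigma^2+\delta_n)^{1/2}$. It does not depend on $\Pi$, $\beta_0$ or $a$.

\begin{Sa}\label{env}
(a) The test $\psi_n^W$ has level $\gamma$ for $H_0$ at every $n$. If $I(\Sigma)>0$, its power against $P_n^W$ tends to $\pi(\Sigma)$.

(b) Under (R), the power against $P_n^W$ of any tests of level $\gamma$ for $H_0$ has upper limit at most $\pi(\Sigma)$.
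\end{Sa}

\begin{proof}
(a) Under a null law, the $\tilde S_j$ are i.i.d.\ and centred, with $|\tilde S_j|\le\sqrt{n_1}$ and variance $\sigma^2\le5$. If $\sigma^2\le\gamma z_\gamma^2\delta_n$, Chebyshev's inequality gives the level. Otherwise, the Berry--Esseen error of their standardised sum is at most $(n_1/n_2)^{1/2}/\sigma$, and $P(\hat\sigma^2+\delta_n<\sigma^2)\le5n_1/(\delta_n^2n_2)$. These two terms add up to at most $\epsilon_n$, so the level holds again.

Under $P_0$, Theorem \ref{clt} and the independence of the blocks give
\[
n_2^{-1/2}\sum_j\tilde S_j=n^{-1/2}\sum_i\xi_i^\Sigma+o_P(1),\qquad\hat\sigma^2=I(\Sigma)+o_P(1).
\]
The power follows from Lemma \ref{lan}.

(b) On $\Sigma$, $V=W-H^\Sigma$ is a function of $Z$. So the hazard $\beta_0(Z)\exp(aV/\sqrt n)$ is not visible. By Theorem \ref{main}(b), the tests reject with probability at most $\gamma$ under $P_n^V$. Apply Lemma \ref{lan}.
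\end{proof}

\subsection{Local power under H\"older smoothness}

Smoothness allows comparisons between individuals whose marker values are merely close. The next theorem, proved in Appendix \ref{appB}, identifies the exposure for which this works. It assumes no density or other regularity of the design.

\begin{Sa}\label{hold}
Let $s>0$ and $\|\beta_0\|_s<B$.

(a) There are tests, of level $\gamma$ for $H_0(s,B)$ at every $n$, whose power against $P_n^W$ has lower limit at least $\pi(\{\bar c<4s\})$.

(b) Under (R), the power against $P_n^W$ of any tests of level $\gamma$ for $H_0(s,B)$ has upper limit at most $\pi(\{\underline c\le4s\})$.
\end{Sa}

If $\underline c=\bar c$ almost everywhere, the two bounds coincide for all but countably many $s$. As usual for a power envelope, the tests in (a) are tailored to the alternatives, and hence to $P_0$. Their level holds on all of $H_0(s,B)$.

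\section{Examples: Mortality with dementia}

The codimension is often easy to compute.

\begin{Lem}\label{dim}
Let $m$ have a Lebesgue density, and let $0\le\delta\le k$. Suppose that, for every $\epsilon>0$, the dyadic cubes $C$ of side $2^{-r}$ satisfy
\[
\#\{C:\mu(C)>0\}=O(2^{r(\delta+\epsilon)})\ \text{ a.s.},\qquad\IE\sum_C\mu(C)^2=O(2^{-r(\delta-\epsilon)}).
\]
Then $\underline c=\bar c=k-\delta$ almost everywhere.
\end{Lem}

Let $Y^\circ$ indicate observed life with dementia, and let $D(t)$ be the time since onset.

\emph{One time scale.} For $Z=t$, the hypothesis of \citet{Radloff}, and for $Z=D$, the exposure has a Lebesgue density. The same holds for a scalar biomarker whose paths are Brownian, or are continuously differentiable with almost everywhere non-zero derivative \citep{GH}. All exposure is then shared, and every alternative is detectable. By Theorems \ref{env} and \ref{hold}(b), no H\"older assumption improves on the local power of $\psi_n^W$ when $I(\Sigma)>0$.

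\emph{Several time scales.} Let $Z$ have $k\ge2$ coordinates, one of them age. Let its paths be piecewise Lipschitz, and let $m$ have a density, as in \citet{NL}. Then $\mu(C)\le2^{-r}$, and Lemma \ref{dim} applies with $\delta=1$. All exposure is private and (R) holds, which gives the following.

\begin{Kor}
For such a design, no test of level $\gamma$ for $H_0$ has power above $\gamma$ against any hazard, at any sample size. For $H_0(s,B)$, the best limiting power against $P_n^W$ is $\gamma$ if $s<(k-1)/4$. If $s>(k-1)/4$, it is the semiparametric bound computed from all person-time.
\end{Kor}

One instance is a test for the effect of $D$ adjusted for age and a continuously distributed date of birth. Another is $Z=(t,D)$, that is, a test of the semi-Markov assumption itself against an effect of further history, such as an earlier stroke. Both need a smoothness assumption, and any $s>1/4$ suffices for the full envelope.

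\emph{Rough markers.} Let $Z$ be a Brownian motion in dimension $k\ge2$. Its range is a null set, and for each $t$ it almost surely never returns to $Z(t)$. So all exposure is private and (R) holds. The paths are H\"older continuous of every order below $1/2$, and $\iint P(|Z(t)-Z(u)|\le h)\,du\,dt=O(h^2\log(1/h))$. Lemma \ref{dim} therefore gives codimension $k-2$. For two such biomarkers nothing is testable without smoothness, but every $s>0$ restores the full envelope.

\emph{All transitions simultaneously.} Lemma \ref{dec} and Section \ref{stat} use only that $N$ is a counting process with bounded intensity $\alpha Y$. They thus apply to each transition $e$ of a censored multi-state history, including recurrent ones, with its own marker $Z_e$ and direction $W_e$. Different transitions have no common jumps, so their scores $\xi^\Sigma$ are uncorrelated. Theorem \ref{clt} and the central limit theorem give the simultaneous test asked for by \citet{Radloff}. It is classical when all markers are age.

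\begin{Kor}
If each of $q$ transitions satisfies its hypothesis and has positive information $I_e(\Sigma_e)$, then $\sum_eS_{n,e}(W_e)^2/(n\hat I_{n,e})\Rightarrow\chi_q^2$.
\end{Kor}

\section{Discussion}

Whether a test needs smoothness is decided by the overlap of exposures on the scale that is adjusted for. The covariate under test plays no part in this. In the untestable case it does not help to assume that $\beta$ is infinitely differentiable, as Theorem \ref{main}(b) shows. A quantitative bound is required.

Assumption (R) cannot be dropped. Let $Z$ be a continuously distributed baseline covariate, without age, and let $Y^\circ\equiv1$. All exposure is private, yet every null law satisfies the testable inequality $P(T\le1/2)\ge P(1/2<T\le1)$.

The upper bounds on power are proved for a terminal event only. Theorem \ref{hold} leaves open the exposure with $\underline c\le4s\le\bar c$, and it does not say when its envelope can be attained without knowledge of $P_0$. The finite-sample critical values were chosen for simple proofs and are conservative; in applications one would usually use $S_n/(n\hat I_n)^{1/2}$. Finally, the marker is assumed to be observed continuously, which is natural for time scales and an idealisation for biomarkers.

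\appendix

\section{Proofs of intermediate results}\label{appA}

Since $t\mapsto\mu^t(C)$ is continuous and non-decreasing, every cube $C$ and every $y\ge0$ satisfy
\begin{equation}\label{clock}
\int\I_{\{Z(t)\in C,\ \mu^t(C)\le y\}}Y(t)\,dt\le y .
\end{equation}

\subsection{Proof of Lemma \ref{dec}}

The ratios $\mu(C_r(z))/m(C_r(z))$ converge $m$-a.e.\ to the density of the absolutely continuous part of $\mu$. They converge to infinity almost everywhere for the singular part \citep[Theorem 4.3.5]{Durrett}. This gives (a), with $L$ the upper limit of the ratios outside $A$ and zero on $A$. The density $K$ is defined in the same way.

For (b), $Z(t)\notin A$ implies that $t$ is shared, because $\mu^t\le\mu$. For the converse, put $u_r(t):=\mu^t(C_r(Z(t)))/\mu(C_r(Z(t)))$. Applying \eqref{clock} with $y=\epsilon\mu(C)$ and summing over $C$ shows that the time at risk with $u_r\le\epsilon$ is at most $\epsilon$. By Fatou's lemma, the times at risk with $u_r\to0$ form a null set. For almost all times at risk with $Z(t)\in A$, the ratio $\mu(C_r(Z(t)))/m(C_r(Z(t)))$ tends to infinity. At such a time, bounded $\varrho_r$ would force $u_r\to0$.

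Part (c) follows from $\IE[\mu_i(A_j)\mid\mu_j]=m(A_j)=0$. For (d), all exposure is shared exactly if $\mu\ll m$ almost surely, by (a) and (b). If $\mu\ll\kappa$ almost surely for a fixed $\sigma$-finite $\kappa$, then $m\ll\kappa$. Moreover $\mu$ almost surely vanishes on the $m$-null set $\{dm/d\kappa=0\}$. Hence $\mu\ll m$. \qed

\subsection{Proof of Lemma \ref{bal}}

Fix the records and $i$, and let $\kappa:=m+\sum_j\mu_j|_{A_j}$. Denote the $\kappa$-densities of $\mu_j$, $\mu_{-i}$, $\mu_i^t$ and $\nu_i^t$ by $l_j$, $l$, $l^t$ and $\tilde l^{\,t}$. Write $w^t:=w_i^t\in[0,1]$ and $\rho^t:=l/(l+l^t)$, now with $0/0:=0$. For $u<v$,
\[
l\,(w^v-w^u)=\rho^v\{(\tilde l^{\,v}-\tilde l^{\,u})-w^u(l^v-l^u)\}.
\]
Hence, for bounded Borel $f$,
\begin{equation}\label{incr}
\int_{\IR^k} f\,(w^v-w^u)\,d\mu_{-i}=\int_u^vf(Z_i)\,\rho^v(Z_i)\{W_i-w^u(Z_i)\}Y_i\,dt .
\end{equation}
Taking $f=1$ gives $|g_i(v)-g_i(u)|\le\int_u^vY_i\,dt$. So $|H_i|\le1$ and $g_i'=H_iY_i$ almost everywhere. By bounded martingale convergence,
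\[
g_i(t)=\lim_{r\to\infty}\sum_C\mu_{-i}(C)\,\frac{(\nu_{-i}+\nu_i^t)(C)}{(\mu_{-i}+\mu_i^t)(C)},
\]
with the sum over dyadic cubes of side $2^{-r}$. Thus $g_i$ is continuous and adapted to the enlarged filtration, and $H_i$ is predictable.

For $t$ in a dyadic interval $(u,v]$ of length $2^{-q}$, put
\[
h_q(t):=\rho^v(Z_i(t))\{W_i(t)-w^u(Z_i(t))\}.
\]
By \eqref{incr}, $h_qY_i$ and $H_iY_i$ have the same integral over every dyadic interval of length at least $2^{-q}$. Since $|h_q|\le1$, it follows that $h_q\to H_i$ weakly in $L_2(Y_i\,dt)$.

Sum \eqref{incr} over the dyadic intervals and let $q\to\infty$. With the pooled density $w:=d(\sum_j\nu_j)/d(\sum_j\mu_j)$, this gives
\[
\int H_if(Z_i)Y_i\,dt=\int_{\IR^k} fw\,d\mu_{-i}-\int_{\IR^k} f\,d\nu_{-i}.
\]
The sum over $i$ is $(n-1)\{\int fw\,d\sum_j\mu_j-\int f\,d\sum_j\nu_j\}=0$, which is \eqref{balance}.

Where $l=0$, both $h_q$ and its version $h_q^{(j)}$ without individual $j$ vanish. Where $l>0$, both $1-\rho^v$ and $|w^u-w^0|$ are at most $l_i/l$. Furthermore, $\rho^v$ and $w^u$ are weighted averages of numbers in $[0,1]$ in which individual $j$ has weight at most $l_j/l$. Removing $j$ changes each by at most that amount. Therefore
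\[
|h_q-W_i+w^0|\le2l_i/l,\qquad|h_q-h_q^{(j)}|\le2l_j/l .
\]
These bounds do not depend on $q$, so they pass to the weak limits.

Finally, by Lemma \ref{dec}(c), almost surely $l=0$ $\kappa$-a.e.\ on $A_i$, and individual $i$ has no exposure in any other $A_j$. Outside $\bigcup_jA_j$ we have $\kappa=m$, so $l_j=L_j$, and $w^0=K_{-i}/L_{-i}$ where $L_{-i}>0$. Lemma \ref{dec}(b) completes the proof. \qed

\subsection{Proof of Lemma \ref{lan}}

For $U\in\{V,W\}$, a Taylor expansion and the law of large numbers give, under $P_0$,
\begin{align*}
\log\frac{dP_n^U}{dP_0^n}&=\frac a{\sqrt n}\sum_i\int U_i\,dN_i-\sum_i\int(e^{aU_i/\sqrt n}-1)\beta_0(Z_i)Y_i\,dt\\
&=\frac a{\sqrt n}\sum_i\int U_i\,dM_i-\frac{a^2}2\int U^2\beta_0(Z)\,d\IQ+o_P(1).
\end{align*}
Contiguity follows. Since $V=w_\Gamma(Z)$ on $\Gamma$, we have $\int H^\Gamma V\beta_0(Z)d\IQ=0$. Hence
\[
\log\frac{dP_n^W}{dP_n^V}=\frac a{\sqrt n}\sum_i\xi_i^\Gamma-\frac{a^2}2I(\Gamma)+o_P(1).
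\]
By Le Cam's third lemma \citep[Example 6.7]{vdV}, $n^{-1/2}\sum_i\xi_i^\Gamma$ has the limit $\mathcal N(0,I(\Gamma))$ under $P_n^V$ and $\mathcal N(aI(\Gamma),I(\Gamma))$ under $P_n^W$. The Neyman--Pearson lemma gives the bound. If $I(\Gamma)=0$, the likelihood ratio tends to one and the bound is $\gamma=\pi(\Gamma)$. \qed

\subsection{Proof of Lemma \ref{dim}}

By Lebesgue's differentiation theorem, $2^{rk}m(C_r(Z))$ has a positive and finite limit $\IQ$-a.e. By \eqref{clock}, the time at risk with $\mu^t(C_r(Z))\le2^{-r(\delta+2\epsilon)}$ is almost surely $O(2^{-r\epsilon})$. By Markov's inequality, $\IQ\{\mu(C_r(Z))\ge2^{-r(\delta-2\epsilon)}\}=O(2^{-r\epsilon})$. The Borel--Cantelli lemma gives $r^{-1}\log_2\varrho_r\to k-\delta$. \qed

\section{Power under H\"older smoothness (Theorem \ref{hold})}\label{appB}

\subsection{Attainability}

The test uses the efficient score at $P_0$. Under other null laws this score is biased, so the test first checks from the data that the bias is small.

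Fix $c_0\in(0,4s)$ and a positive integer $\Lambda$. With $m$ computed under $P_0$ and then held fixed, let
\[
\Gamma:=\{Z\in[-\Lambda,\Lambda)^k,\ \varrho_r\le\Lambda2^{rc_0}\text{ for all }r\}.
\]
As $c_0\uparrow4s$ and $\Lambda\uparrow\infty$, these sets increase to $\{\bar c<4s\}$. By a diagonal argument, it suffices to find tests of level $\gamma$ whose limiting power is arbitrarily close to $\pi(\Gamma)$. We may assume $I:=I(\Gamma)>0$. The level need only be checked for large $n$, since the tests can be made to accept for the other $n$.

Choose $s'$ and $c_1$ with $p<s'<s$ and $c_0<c_1<4s'$. Below, $\|\cdot\|_{s'}$ is taken over $[-\Lambda,\Lambda]^k$. The functional $H:=H^\Gamma$ is held fixed when the law changes.

\begin{Lem}\label{cert}
For every $\delta>0$ there are $\tau<\infty$ and observable events $\mathcal E_n$ such that the following holds for large $n$. First, $P_0^n(\mathcal E_n)\ge1-\delta$. Second, every law $P$ with $P^n(\mathcal E_n)>\gamma$ satisfies
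\[
\Big|\IE_P\int Hf(Z)Y\,dt\Big|\le\tau\|f\|_{s'}/\sqrt n\qquad\text{for all }f.
\]
\end{Lem}

\begin{proof}
Let $\tilde\mu$ be the exposure accumulated in $\Gamma$. By \eqref{clock}, every record satisfies $\tilde\mu(C)\le\Lambda2^{rc_0}m(C)$ for all dyadic cubes $C$ of side $2^{-r}$. Consider such cubes $C\subset[-\Lambda,\Lambda)^k$ with $m(C)>0$ and centre $z_C$, and the $J$ multi-indices $\iota$ of order at most $p$. Let $\Xi_r$ be the vector with coordinates
\[
m(C)^{-1/2}\int H\,\phi_{C,\iota}(Z)Y\,dt,\qquad\phi_{C,\iota}(z):=\I_C(z)\{2^r(z-z_C)\}^\iota .
\]
For every record, $|\Xi_r|^2\le J\sum_C\tilde\mu(C)^2/m(C)\le J\Lambda2^{rc_0}$.

Put $\Lambda_r:=\Lambda'2^{rc_1}$, with $\Lambda'\ge J\Lambda$ to be chosen, and let $r_n$ be the largest $r$ with $\Lambda_r\le n^2$. Let $U_r$ and $U_r'$ be the averages over pairs $i\ne j$ of $\langle\Xi_{r,i},\Xi_{r,j}\rangle$ and of its square. Define
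\[
\mathcal E_n:=\{U_r\le\Lambda_r^{1/2}/n\text{ and }U_r'\le\Lambda_r\text{ for all }r\le r_n\}.
\]
Under a law $P$, write $\eta_r:=\IE_P\Xi_r$ and $v_r:=\IE_PU_r'$. Then $\IE_PU_r=|\eta_r|^2$, and $v_r$ is the squared Frobenius norm of $\IE_P\Xi_r\Xi_r^\top$. The operator norm of this matrix is thus at most $v_r^{1/2}$. A U-statistic with symmetric kernel $h$ has variance at most $4n^{-1}\IE\{\IE(h\mid\text{first argument})\}^2+4n^{-2}\IE h^2$. Consequently
\begin{equation}\label{var}
\Var U_r\le\frac{4|\eta_r|^2v_r^{1/2}}n+\frac{4v_r}{n^2},\qquad
\Var U_r'\le\frac{4\Lambda_rv_r^{3/2}}n+\frac{4\Lambda_r^2v_r}{n^2}.
\end{equation}
For the second bound, note that the conditional mean of the kernel lies in $[0,\Lambda_rv_r^{1/2}]$ and has expectation $v_r$.

Under $P_0$ we have $\eta_r=0$, because $H$ is orthogonal to all functions of $Z$. Since $\IE\tilde\mu\le m$, we also have $\IE|\langle\Xi_{r,1},\Xi_{r,2}\rangle|\le J\sum_Cm(C)\le J$. Hence $v_r\le J^2\Lambda2^{rc_0}$. The inequalities of Chebyshev and Markov give $P_0^n(\mathcal E_n^c)\le\sum_r5v_r/\Lambda_r$, which is at most $\delta$ for $\Lambda'$ large.

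Now let $P$ be arbitrary, $r\le r_n$ and $\tau_1:=(32/\gamma)^2$. If $v_r\ge\tau_1\Lambda_r$, then \eqref{var} and $\Lambda_r\le n^2$ give
\[
P^n(\mathcal E_n)\le P^n(U_r'\le v_r/2)\le16\tau_1^{-1/2}+16\tau_1^{-1}\le\gamma .
\]
If $v_r<\tau_1\Lambda_r$ and $|\eta_r|^2\ge\tau_1\Lambda_r^{1/2}/n$, the same bound holds for $P^n(U_r\le|\eta_r|^2/2)$, and hence for $P^n(\mathcal E_n)$. So $P^n(\mathcal E_n)>\gamma$ implies $|\eta_r|^2\le\tau_1\Lambda_r^{1/2}/n$ for all $r\le r_n$.

Let $\|f\|_{s'}\le1$. On each cube of side $2^{-r}$, let $f_r$ be the Taylor polynomial of degree $p$ at the centre, and put $f_{-1}:=0$. Then $|f-f_r|\le\const\,2^{-rs'}$. By the equivalence of norms on polynomials, the coefficients of $f_r-f_{r-1}$ in the basis $\phi_{C,\iota}$ are at most $\const\,2^{-rs'}$. Cubes with $m(C)=0$ carry no exposure in $\Gamma$. The Cauchy--Schwarz inequality and $\sum_Cm(C)\le1$ therefore give
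\[
\Big|\IE_P\int Hf(Z)Y\,dt\Big|\le\const\Big\{\sum_{r\le r_n}2^{-rs'}|\eta_r|+2^{-r_ns'}\Big\}
\le\const\Big\{\frac1{\sqrt n}\sum_{r\ge0}2^{-r(s'-c_1/4)}+n^{-2s'/c_1}\Big\}.
\]
Both terms are $O(n^{-1/2})$, because $c_1<4s'$.
\end{proof}

Fix $\delta<I/4$ and take $\tau$ and $\mathcal E_n$ from the lemma. By the Arzel\`a--Ascoli theorem, the restrictions to $[-\Lambda,\Lambda]^k$ of the functions allowed in $H_0(s,B)$ form a compact set for $\|\cdot\|_{s'}$. To each member $b$ we assign an open neighbourhood and a test. For large $n$, the test will have level $\gamma$ for all designs and all $\beta$ in the neighbourhood. Put $\Delta:=\int_\Gamma(\beta_0-b)^2(Z)\,d\IQ$.

\emph{Case 1: $\Delta>0$.} The variable $\zeta:=\int\I_\Gamma\,(\beta_0-b)(Z)\{dN-b(Z)Y\,dt\}$ is bounded and has mean $\Delta$ under $P_0$. Under a null law with $\|\beta-b\|_{s'}<\Delta/(3B)$, its mean is at most $\Delta/3$. Reject if its sample mean exceeds $2\Delta/3$. By Chebyshev's inequality, the level holds for large $n$. The rejection probability tends to one under $P_0^n$, and by contiguity under $P_n^W$.

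\emph{Case 2: $\Delta=0$.} Take the neighbourhood $\|\beta-b\|_{s'}<\delta/\tau$ and the bounded variable $\zeta:=\int H\{dN-b(Z)Y\,dt\}$. Reject if
\begin{equation}\label{rej}
\mathcal E_n\text{ occurs},\qquad\Big|\frac1n\sum_i\zeta_i^2-I\Big|\le\delta,\qquad\frac1{\sqrt n}\sum_i\zeta_i>z_\gamma\sqrt{I+2\delta}+2\delta .
\end{equation}
Let $P$ be a null law with $\beta$ in the neighbourhood. If $P^n(\mathcal E_n)\le\gamma$, the level holds. If $|\IE_P\zeta^2-I|>2\delta$, the second condition has probability $O(1/n)$. In the remaining case, Lemma \ref{cert} with $f=\beta-b$ gives $|\IE_P\zeta|\le\delta/\sqrt n$, so that $I/4\le\Var_P\zeta\le I+2\delta$ for large $n$. By the Berry--Esseen theorem, the third condition then has probability at most
\[
1-\Phi\big(z_\gamma+\delta/\sqrt{I+2\delta}\big)+O(n^{-1/2}),
\]
which is below $\gamma$ for large $n$. All these bounds are uniform in $P$.

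Take a finite subcover, and reject $H_0(s,B)$ if all of its tests reject. This test has level $\gamma$ for large $n$. Under $P_n^W$, the tests of Case 1 reject with probability tending to one. In Case 2, $\zeta=\xi^\Gamma$ almost surely under $P_0$, and hence under $P_n^W$, so all these tests coincide. By Lemma \ref{lan}, the lower limit of the power is at least
\[
\Phi\Big(\frac{aI-z_\gamma\sqrt{I+2\delta}-2\delta}{\sqrt I}\Big)-\limsup_nP_n^W(\mathcal E_n^c).
\]
By contiguity, the likelihood ratios $dP_n^W/dP_0^n$ are uniformly integrable. The last term therefore vanishes as $\delta\to0$, and the expression tends to $\pi(\Gamma)$. \qed

\subsection{Upper bound}

Let $\Gamma:=\{\underline c\le4s\}$ and $V:=W-H^\Gamma\in[0,1]$. By Lemma \ref{lan}, it suffices to show that tests $\psi_n$ of level $\gamma$ for $H_0(s,B)$ reject under $P_n^V$ with probability at most $\gamma+o(1)$. From here on, $\mu$ and $m$ are computed with $Y^\circ$. Fix $\epsilon>0$.

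\emph{Step 1: approximation along one history.} Shared times belong to $\Gamma$, and there $V=w_\Gamma(Z)$. By (R) and Lemma \ref{dec}(b), along almost every history $x$ the process $V$ is thus almost everywhere a Borel function of $Z$. Let $v_x$ be the first member of $\mathcal V$ with $\int|V-v_x(Z)|Y^\circ dt<\epsilon$ along $x$. Choose also $v_0\in\mathcal V$ with $\int|w_\Gamma-v_0|\,dm<\epsilon$.

\emph{Step 2: ownership of cubes.} Let $r$ be the largest integer with $2^{rs}\le\sqrt n/\log n$. Put $h:=2^{-r}$ and $\bar n:=\lceil n^2\log n\rceil$. Then $r^{-1}\log_2(\bar n\log n)\to4s$. Write $3C$ and $5C$ for the concentric enlargements of a dyadic cube $C$ of side $h$. Say that $x$ \emph{owns} $C$ if its exposure satisfies
\[
\mu_x(C)>\bar n\log n\cdot m(5C).
\]
Let $O_x$ and $O_x^+$ be the unions of $3C$ and of $5C$ over the cubes owned by $x$. Then
\begin{equation}\label{small}
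m(O_x^+)\le1/(\bar n\log n).
\end{equation}
The cubes with $m(5C)>r^2m(C)$ have total $m$-measure at most $5^kr^{-2}$. By the Borel--Cantelli lemma, $m(5C_r(Z))\le r^2m(C_r(Z))$ for all large $r$, almost everywhere. Outside $\Gamma$ we have $\underline c>4s$. So for almost every $(t,x)\notin\Gamma$ at risk, $x$ owns $C_r(Z(t,x))$ for all large $n$.

\emph{Step 3: a random null law.} Draw $x_1,\dots,x_{\bar n}$ independently from $\Pi$, and let $\Pi'$ be their empirical distribution. Put $F:=v_{x_j}$ on $O_{x_j}\setminus\bigcup_{i<j}O_{x_i}$ for each $j$, and $F:=v_0$ elsewhere. Let $f$ be the convolution of $F$ with $h^{-k}\phi(\cdot/h)$, where $\phi$ is a smooth probability density supported in $(-1,1)^k$. Then $0\le f\le1$ and
\[
\|f\|_s\le\const\,h^{-s}\le\const\,\sqrt n/\log n .
\]
Since $\|f_1f_2\|_s\le\const\|f_1\|_s\|f_2\|_s$, the function $\beta':=\beta_0\exp(af/\sqrt n)$ satisfies $\|\beta'\|_s\le B$ for large $n$, whatever the $x_j$ are.

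\emph{Step 4: $f(Z)$ is close to $V$.} By \eqref{small} and independence, the expected exposure of $x_j$ in $\bigcup_{i\ne j}O_{x_i}^+$ is at most $1/\log n$. Let $z=Z(t,x_j)$ lie outside this union. On $z+(-h,h)^k$, the function $F$ agrees at each point with $v_{x_j}$ or $v_0$. It agrees with $v_{x_j}$ throughout if $x_j$ owns $C_r(z)$. With $\omega(v,h)$ the modulus of continuity for the maximum norm, we obtain
\begin{multline*}
|f(z)-V|\le|v_{x_j}(z)-V|+\I_{\{x_j\text{ does not own }C_r(z)\}}|v_0(z)-V|\\
+\omega(v_{x_j},h)+\omega(v_0,h).
\end{multline*}
Integrate with respect to $Y^\circ dt$ and take expectations. The first term contributes at most $\epsilon$. By Step 2, the second has upper limit at most $\int|v_0-w_\Gamma|dm<\epsilon$. The moduli vanish by dominated convergence. Therefore
\[
\limsup_{n\to\infty}d_n\le2\epsilon,\qquad\text{where }d_n:=\IE\iint|f(Z)-V|\,Y^\circ dt\,d\Pi'.
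\]

\emph{Step 5: conclusion.} Put $\alpha:=\beta_0(Z)\exp(aV/\sqrt n)$ and $\alpha':=\beta'(Z)$. The Kullback--Leibler divergence between $P^n_{\Pi',\alpha}$ and $P^n_{\Pi',\alpha'}$ is
\[
n\,\IE_{\Pi',\alpha}\int\Big(\alpha\log\frac\alpha{\alpha'}-\alpha+\alpha'\Big)Y\,dt\le\const\iint\{f(Z)-V\}^2Y^\circ dt\,d\Pi' .
\]
The second law belongs to $H_0(s,B)$. The first inequality in \eqref{resample} holds equally for the empirical design $\Pi'$. Together with the inequalities of Pinsker and Jensen, it gives
\[
\int\psi_n\,dP_n^V\le\frac{n^2}{\bar n}+\gamma+\const\,d_n^{1/2},
\]
with a constant that does not depend on $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. \qed

\end{document}
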